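\documentclass[11pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H_R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Stochastic Convex Optimization in the Geometries of Adam, Lion, and Muon without Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction exploits smooth gradient noise by evaluating one sample
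at several points. We show that this cannot improve the dimension-free
complexity of smooth stochastic convex optimization on a box or a
spectral-norm ball. Up to universal constants, that complexity is
$N+(\sigma R/\eps)^2\min\{N,1+L_\delta R/\sigma\}$, where $\eps$ is the
accuracy, $N$ the deterministic complexity, $R$ the diameter, $\sigma$
the noise level, and $L_\delta$ the mean-square smoothness of the noise.
The lower bound allows unlimited reuse of samples. The upper bound uses
Adam-style preconditioning and evaluates each sample once.
We also prove that the update of Lion, with two momentum coefficients
and no preconditioner, has last-iterate error $O(1/\sqrt K)$ after $K$
samples. This holds on every compact convex set for Gaussian noise, and
on the box for minibatches under a third-moment condition.
For Gaussian noise, a method with one constant momentum coefficient
can have error $\widetilde\Omega(K^{-2/5})$.
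\end{abstract}

\section{Introduction}
We study the constrained stochastic problem
\begin{equation}\label{eq:problem}
\min_{x\in X}f(x),\qquad f(x):=\E_\xi[f(x,\xi)],
\end{equation}
where $X$ is compact and convex and $f$ is smooth and convex.
In Euclidean geometry, the cost of reaching accuracy $\eps$ is the sum
of a deterministic term and a statistical term of order $\eps^{-2}$
\citep{lan2012}. Several widely used optimizers act in other geometries.
With decoupled weight decay, Adam \citep{adam} and Lion \citep{lion} are
tied to a box \citep{xieli,lionlyap}, and Muon \citep{muon} to a
spectral-norm ball \citep{pethick,sfyraki}. Converting Euclidean bounds
to these sets costs powers of the dimension. This paper determines what
is possible without such factors, and which algorithmic ingredients
achieve it.

\paragraph{Variance reduction.}
STORM \citep{storm} corrects momentum by the difference of two gradients
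of the same sample. Yu, Chen, and Feng \citep{ycf} combine this recursion
with Hessian-driven acceleration and diagonal preconditioning on a box.
They separate the smoothness of the objective from the mean-square
smoothness of the noise, and obtain the stochastic term
$(\sqrt d\,R\sigma+dL_\delta R^2)/\sqrt K$ with Euclidean constants
$\sigma$ and $L_\delta$. They prove the same order in $K$ without the
recursion. Their results raise two questions: what is noise smoothness
worth in the geometry of the box, and does a method need same-sample
differences to benefit from it? We answer both in the minimax sense.
Instance-dependent benefits of variance reduction under the same
Euclidean assumption are studied in \citep{visor}.

\paragraph{Adaptive scaling.}
Accelerated variants of AdaGrad \citep{adagrad} and Shampoo
\citep{shampoo} have dimension-free guarantees when one fixed matrix
dominates the Hessian and another dominates the noise covariance
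throughout the domain \citep{deng,joulani,kovalevada,xie}.
These conditions are stronger than pointwise bounds. For example, the
coordinatewise noise levels $\sigma_i(x)$ can satisfy
$\sum_i\sup_x\sigma_i(x)=d\sup_x\sum_i\sigma_i(x)$ when the noise moves
between coordinates. We assume only the pointwise bound and determine
the cost of this motion.

\paragraph{Momentum and linear minimization.}
Lion and Muon with weight decay are stochastic Frank--Wolfe methods
\citep{pethick,sfyraki}. For convex objectives, the standard bound with
large batches or momentum is $O(\eps^{-3})$ samples
\citep{hazanluo,mokhtari,kovalevtr}. The order $\eps^{-2}$ has been
reached with same-sample corrections \citep{yurtsever,zhang}, or with an
inner loop for Euclidean proximal problems \citep{lanzhou}.
Lion can be read as an approximation of a same-sample correction that
uses two different samples \citep{mars}. We show that the noise left
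uncancelled by this approximation is useful, because it smooths the
linear minimization step.

\paragraph{Contributions and scope.}
\begin{enumerate}
\item On the box and the spectral-norm ball, we prove that the
dimension-free complexity is, up to universal constants,
\begin{equation}\label{eq:complexity}
N+\frac{\sigma^2R^2}{\eps^2}
\min\Bigl\{N,\,1+\frac{L_\delta R}{\sigma}\Bigr\},
\qquad
N:=1+\min\Bigl\{\frac{LR^2}{\eps},\sqrt{\frac{\Lambda R^2}{\eps}}\Bigr\}
\end{equation}
(Theorem~\ref{thm:main}; the constants are defined below).
Without noise smoothness the deterministic and statistical costs
multiply, giving $\Theta(\eps^{-3})$, or $\Theta(\eps^{-5/2})$ when
$\Lambda$ is finite. With noise smoothness the order is
$\Theta(\eps^{-2})$. In every regime, a method that evaluates each sample
once is optimal among all methods that may reuse samples.

\item We give a Lyapunov analysis of the Lion update on an arbitrary
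compact convex set (Theorem~\ref{thm:lion}). For Gaussian noise, a
schedule with no problem parameters has an $O(1/K)$ deterministic term
and an $O(1/\sqrt K)$ stochastic term, with affine-invariant constants.
For additive Gaussian noise the stochastic term is optimal on every set.
Each iteration uses one gradient and one linear minimization.

\item We show that the second momentum coefficient changes the
convergence order. With constant parameters and additive Gaussian noise,
two coefficients give $\widetilde O(K^{-1/2})$, whereas one coefficient
can give $\widetilde\Omega(K^{-2/5})$ (Theorem~\ref{thm:single}).
\end{enumerate}
The first result needs only second moments. The second needs a
regularity condition on the noise distribution. The hard set in the
third is not a box.

\paragraph{Notation and assumptions.}
To treat both geometries together, let $\V$ be either the diagonal
$d\times d$ matrices, identified with $\R^d$, or all $d\times d$
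matrices. Write $\langle x,y\rangle=\Tr(x^\top y)$ and
$\|x\|_P^2=\Tr(x^\top Px)$. Let $\|\cdot\|_\infty$ and $\|\cdot\|_1$ be
the spectral and nuclear norms, which are the usual vector norms in the
diagonal case. Set $\cH=\{x\in\V:\|x\|_\infty\le R/2\}$.
For a random matrix $Y$ with $d$ rows, define
\[
\nn{Y}:=\Tr\bigl(\E YY^\top\bigr)^{1/2}.
\]
This is a norm, being the nuclear norm of the map $a\mapsto Y^\top a$
from $\R^d$ into $L^2$. In the diagonal case,
$\nn Y=\sum_i(\E Y_i^2)^{1/2}$.

Let $x^\star$ solve \eqref{eq:problem}, let $F=f-f(x^\star)$, and let
$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.
When $X=\cH$, we assume that $f$ is convex on $\V$ and satisfies
\begin{equation}\label{eq:smooth}
\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty,\qquad
D_f(y,x)\le\tfrac12\|y-x\|_\Gamma^2,\qquad x,y\in\V,
\end{equation}
for some unknown $\Gamma\succ0$ in $\V$ with $\Tr\Gamma\le\Lambda$.
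The noise $Z(x,\xi)=\nabla f(x,\xi)-\nabla f(x)$ satisfies the following
for all $x,y\in\cH$.

\begin{assumption}[Unbiasedness]\label{ass:1}
$\E Z(x,\xi)=0$.
\end{assumption}
\begin{assumption}[Pointwise noise bound]\label{ass:2}
$\nn{Z(x,\xi)}\le\sigma$.
\end{assumption}
\begin{assumption}[Noise smoothness]\label{ass:3}
$\nn{Z(x,\xi)-Z(y,\xi)}\le L_\delta\|x-y\|_\infty$.
\end{assumption}

We take $\sigma,\Lambda>0$. Setting $\Lambda=\infty$ or
$L_\delta=\infty$ drops the corresponding condition. The assumptions of
\citep{ycf} imply ours after multiplying their noise level by $\sqrt d$
and their smoothness constants by $d$.
We write $\nabla_k=\nabla f(x_k)$, and $\E_k$ conditions on the history
before the sampled gradient $g_k$ is drawn. The letters $c,C$ denote
positive universal constants.

\section{Momentum with two coefficients}\label{sec:lion}
We begin with a method that has no preconditioner. In this section $X$
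is any compact convex set, $f$ is convex and differentiable, and the
noise is unbiased.

\subsection{Algorithm}
Given $x_0\in X$ and an initial momentum $m_0$, draw a fresh sample at
each step $k\ge0$, set $g_k=\nabla f(x_k,\xi_k)$, and update
\begin{subequations}\label{eq:lion}
\begin{align}
y_k&\in\argmin_{y\in X}\langle(1-\theta_k)m_k+\beta_kg_k,\,y\rangle,\\
x_{k+1}&=(1-\alpha_k)x_k+\alpha_ky_k,\\
m_{k+1}&=(1-\theta_k)m_k+\theta_kg_k.
\end{align}
\end{subequations}
The choice $\beta_k=\theta_k$ is ordinary momentum. On the box,
\eqref{eq:lion} is Lion with weight decay. On the spectral-norm ball,
the sign is replaced by the orthogonalization used in Muon.

We measure the problem through the function
\[
h(v):=\max_{y\in X}\langle v,x^\star-y\rangle,
\]
which is nonnegative, positively homogeneous, and subadditive.
For centered $Y$, the number $\E h(Y)$ does not depend on $x^\star$.
Let $C_X,\sigma_X,\delta_X$ satisfy, for all $x,y\in X$, $t\in[0,1]$,
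and $x'=x+t(y-x)$,
\begin{equation}\label{eq:affine}
D_f(x',x)\le\tfrac12C_Xt^2,\qquad
\E h(Z(x,\xi))\le\sigma_X,\qquad
\E h\bigl(Z(x',\xi)-Z(x,\xi)\bigr)\le\delta_Xt.
\end{equation}
Thus $C_X$ is the Frank--Wolfe curvature constant \citep{jaggi}.
On $\cH$ we have $h(v)=\langle v,x^\star\rangle+\frac R2\|v\|_1$, and
Jensen's inequality gives $\E\|Y\|_1\le\nn Y$. There we may take
\begin{equation}\label{eq:convert}
C_X=LR^2,\qquad\sigma_X=\sigma R/2,\qquad\delta_X=L_\delta R^2/2.
\end{equation}

\subsection{Smoothing by gradient noise}
The analysis requires that averaging $h$ over the noise produce a smooth
function.

\begin{assumption}[Self-smoothing]\label{ass:4}
There are $\nu,\nu_1\ge0$ such that, for all $x\in X$, all $v$, all
$t\in[0,1]$, and independent copies $Z,Z'$ of $Z(x,\xi)$,
\[
\E h(v+Z+tZ')-\E h(v+Z)\le\nu t^2+\nu_1t.
\]
\end{assumption}

\begin{lemma}[Self-smoothing noise]\label{lem:smoothing}
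Assumption~\ref{ass:4} holds in the following cases.
\begin{enumerate}
\item[(a)] On any $X$, each $Z(x,\xi)$ is Gaussian, with covariance
depending on $x$. Then $\nu=\sigma_X/2$ and $\nu_1=0$.
\item[(b)] On the box, the oracle averages $B$ independent samples that
satisfy Assumption~\ref{ass:2} and
$\E|Z_i|^3\le\kappa(\E Z_i^2)^{3/2}$ for every $i$ and $x$. Then
$\nu=\sigma R/(4\sqrt B)$ and $\nu_1=\kappa\sigma R/B$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $Z+tZ'$ has the law of $\sqrt{1+t^2}\,Z$. Subadditivity bounds
the difference by $(\sqrt{1+t^2}-1)\E h(Z)\le t^2\sigma_X/2$.

In (b), consider a coordinate whose single-sample standard deviation is
$\sigma_i>0$, and let $\bar Z_i$ be its batch mean. The Berry--Esseen
theorem \citep{shevtsova} states that the distribution function of
$\sqrt B\bar Z_i/\sigma_i$ is within $\kappa/(2\sqrt B)$ of the standard
normal one. Hence $\bar Z_i$ falls in a closed interval of length $r$
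with probability at most $p_ir+q$, where
$p_i=\sqrt B/(2\sigma_i)$ and $q=\kappa/\sqrt B$. The slope of the convex
function $\Psi(u)=\E|u+\bar Z_i|$ therefore changes by at most
$2(p_ir+q)$ over such an interval, and
\[
\Psi(u+s)\le\Psi(u)+s\Psi'_+(u)+p_is^2+2q|s|.
\]
Substitute $s=t\bar Z_i'$ and take expectations. The increase of $\Psi$
is at most $t^2\sigma_i/(2\sqrt B)+2t\kappa\sigma_i/B$. Multiplying by
$R/2$ and summing over $i$ proves (b).
\end{proof}

\subsection{Energy dissipation}
With $x_k$ frozen and $\xi$ an independent sample, define
\begin{equation}\label{eq:energy}
\Phi_k(v)=\E_\xi h\bigl(v+\beta_kZ(x_k,\xi)\bigr),\qquad
\cE_k=F(x_k)+\tau^{-1}\Phi_k(m_k),
\end{equation}
where $\tau=\theta_k/\alpha_k$ will be constant. Perturbed support
functions are the potentials of follow-the-perturbed-leader
\citep{kalai,abernethy}, and an energy for Lion involving the norm of the
momentum appears in \citep{lionlyap}. Here the perturbation is the
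gradient noise itself. The method never computes $\Phi_k$.

\begin{lemma}[Momentum block]\label{lem:momentum}
Suppose that \eqref{eq:affine} and Assumption~\ref{ass:4} hold, with
$\alpha_k,\theta_k\in(0,1]$, $\theta_k\le\beta_k$, and
$0<\beta_{k+1}\le\beta_k$. Then
\begin{equation}\label{eq:momentum}
\begin{aligned}
&\theta_k\E_k\langle\nabla_k,y_k-x^\star\rangle+\E_k\Phi_{k+1}(m_{k+1})\\
&\qquad\le(1-\theta_k)\Phi_k(m_k)
+\theta_k\bigl(\beta_k\sigma_X+\nu\theta_k/\beta_k+\nu_1\bigr)
+\alpha_k\beta_k\delta_X.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Put $v_k=(1-\theta_k)m_k$ and $Z_k=g_k-\nabla_k$. The convex function
$s\mapsto h(v_k+s\nabla_k+\beta_kZ_k)$ has the subgradient
$\langle\nabla_k,x^\star-y_k\rangle$ at $s=\beta_k$. Since
$\beta_k\ge\theta_k$, this subgradient is at least the slope of the chord
over $[0,\theta_k]$. Taking conditional expectations gives
\[
\theta_k\E_k\langle\nabla_k,y_k-x^\star\rangle
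\le\Phi_k(v_k)-\Phi_k(v_k+\theta_k\nabla_k).
\]
Convexity of $\Phi_k$ and $\Phi_k(0)\le\beta_k\sigma_X$ give
\[
\Phi_k(v_k)\le(1-\theta_k)\Phi_k(m_k)+\theta_k\beta_k\sigma_X.
\]
Since $m_{k+1}=v_k+\theta_k\nabla_k+\theta_kZ_k$, homogeneity and
Assumption~\ref{ass:4} with $t=\theta_k/\beta_k$ give
\[
\E_k\Phi_k(m_{k+1})\le\Phi_k(v_k+\theta_k\nabla_k)
+\nu\theta_k^2/\beta_k+\nu_1\theta_k.
\]
For centered $Z$, the function $\beta\mapsto\E h(v+\beta Z)$ is convex
and minimal at zero, so it is nondecreasing for $\beta\ge0$.
Subadditivity and \eqref{eq:affine} then yield, for every $v$,
\[
\Phi_{k+1}(v)\le\E_\xi h\bigl(v+\beta_kZ(x_{k+1},\xi)\bigr)
\le\Phi_k(v)+\alpha_k\beta_k\delta_X.
\]
Apply the last bound at $v=m_{k+1}$ and add the four inequalities.
\end{proof}

The last step evaluates one sample at two points, as STORM does, but
only within the proof.

\subsection{Convergence bounds and rates}

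\begin{theorem}[Stochastic energy bound]\label{thm:lion}
Suppose that \eqref{eq:affine} and Assumption~\ref{ass:4} hold. Use
\eqref{eq:lion} with deterministic parameters such that
$\theta_k=\tau\alpha_k\in(0,1]$ for some $\tau\ge1$, and such that
$\beta_k\ge\theta_k$ is nonincreasing. Then
\begin{equation}\label{eq:lionenergy}
\E_k\cE_{k+1}\le(1-\alpha_k)\cE_k+\alpha_k\Bigl[
\frac{C_X\alpha_k}2+\beta_k\Bigl(\sigma_X+\frac{\delta_X}\tau\Bigr)
+\frac{\nu\theta_k}{\beta_k}+\nu_1\Bigr].
\end{equation}
\end{theorem}
\begin{proof}
The curvature bound and
$\langle\nabla_k,x^\star-x_k\rangle\le-F(x_k)$ give
\[
F(x_{k+1})\le(1-\alpha_k)F(x_k)
+\alpha_k\langle\nabla_k,y_k-x^\star\rangle+C_X\alpha_k^2/2.
\]
Take conditional expectations, add $\tau^{-1}$ times
\eqref{eq:momentum}, and use $\Phi_k\ge0$ and $\theta_k\ge\alpha_k$.
\end{proof}

\begin{corollary}[Polynomial-step rate]\label{cor:lion}
Let $S=\sigma_X+\delta_X$, let $\gamma\in(0,1]$, and choose
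$\alpha_k=\theta_k=2/(k+2)$ and
$\beta_k=\max\{\alpha_k,\gamma\sqrt{\alpha_k}\}$. For every $K\ge1$,
\begin{equation}\label{eq:lionrate}
\E F(x_K)\le\frac{2C_X+4S}{K+1}
+\frac{2(\gamma S+\nu/\gamma)}{\sqrt{K+1}}+\nu_1.
\end{equation}
The term $4S$ can be omitted when $\gamma=1$. In particular, Gaussian
noise and $\gamma=1$ give
\begin{equation}\label{eq:gaussrate}
\E F(x_K)\le\frac{2C_X}{K+1}+\frac{3\sigma_X+2\delta_X}{\sqrt{K+1}}.
\end{equation}
\end{corollary}
\begin{proof}
The bracket in \eqref{eq:lionenergy} is at most
$(C_X/2+S)\alpha_k+(\gamma S+\nu/\gamma)\sqrt{\alpha_k}+\nu_1$.
When $\gamma=1$, we have $\beta_k=\sqrt{\alpha_k}$ and the term
$S\alpha_k$ is absent. Multiply by $(k+1)(k+2)$, take expectations, and
sum over $k<K$. The energies telescope to $K(K+1)\E\cE_K$, and the
bracket at step $k$ receives weight $2(k+1)$. These weights sum to
$K(K+1)$, and
\[
\sum_{k<K}2(k+1)\alpha_k\le4K,\qquad
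\sum_{k<K}2(k+1)\sqrt{\alpha_k}\le2\sqrt2\sum_{j=1}^K\sqrt j
\le2K\sqrt{K+1}.
\]
Since $F(x_K)\le\cE_K$, this proves \eqref{eq:lionrate}.
Lemma~\ref{lem:smoothing}(a) gives \eqref{eq:gaussrate}.
\end{proof}

For Gaussian noise and $K\ge S/\sigma_X$, the choice
$\gamma=\sqrt{\sigma_X/S}$ improves the stochastic term to
$O(\sqrt{\sigma_XS/K})$. On the box, batching divides $\sigma_X$ and
$\delta_X$ in \eqref{eq:convert} by $\sqrt B$. Thus
Lemma~\ref{lem:smoothing}(b), with $B=K$ and $\gamma=1$, gives
\[
\E F(x_K)\le\frac{2LR^2+(\kappa+2)\sigma R+L_\delta R^2}{K}.
\]
So under the third-moment condition, Lion reaches accuracy $\eps$ with
$O(\eps^{-1})$ iterations and $O(\eps^{-2})$ samples. The noise need not
be symmetric.

\begin{remark}[Optimality on every set]
Fix $X$ and additive noise $Z\sim\mathcal N(0,\Sigma)$, and let
$\sigma_X=\E h(Z)$. Take $f(x)=\langle\vartheta,x\rangle$ with
$\vartheta\sim\mathcal N(0,\Sigma/K)$. The expected optimal value is
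$-\sigma_X/\sqrt K$. After $K$ samples the posterior mean of $\vartheta$
has law $\mathcal N(0,\Sigma/(2K))$, so any output in $X$ has expected
value at least $-\sigma_X/\sqrt{2K}$. The term $\sigma_X/\sqrt K$ in
\eqref{eq:gaussrate} is therefore unavoidable for every $X$ and $\Sigma$.
\end{remark}

\subsection{Role of the second coefficient}
For Gaussian noise and constant parameters with $\alpha\le\theta$ and
$\beta=\sqrt\theta$, Theorem~\ref{thm:lion} gives
\begin{equation}\label{eq:constant}
\E F(x_K)\le(1-\alpha)^K\cE_0+\frac{C_X\alpha}2
+\frac32\sigma_X\sqrt\theta+\frac{\alpha\delta_X}{\sqrt\theta}.
\end{equation}
The last two terms have the form of the STORM estimation error.
The lag term $C_X\alpha/\theta$, which limits the usual analysis of
momentum to $K^{-1/3}$, does not appear. We note that the default
coefficients $(0.9,0.99)$ of Lion correspond to $\theta=0.01$ and
$\beta=0.11\approx\sqrt\theta$.

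Suppose that $m_0=\nabla f(x_0)$. Convexity and \eqref{eq:affine} give
$\langle m_0,x^\star-y\rangle\le f(x^\star)-f(y)+C_X/2$ for $y\in X$,
so $h(m_0)\le C_X/2$. If the noise is additive and
$C_X,\sigma_X,F(x_0)\le1$, then \eqref{eq:constant} with
$\alpha=\theta=(\log K)/K$ is $O(\sqrt{(\log K)/K})$.
Ordinary momentum cannot match this rate.

\begin{theorem}[Lower bound for one coefficient]\label{thm:single}
Let $K\ge12$, and fix constants $0<\alpha\le\theta=\beta\le1$.
There are a compact convex set $X$, a convex quadratic or linear $f$,
additive Gaussian noise, and $x_0\in X$ with
$C_X,\sigma_X,F(x_0)\le1$, such that \eqref{eq:lion} with
$m_0=\nabla f(x_0)$ satisfies
\[
\E F(x_K)\ge cK^{-2/5}(\log K)^{-3/5}.
\]
\end{theorem}
\begin{proof}
If $\alpha<4/K$, take $X=[0,1]$, $f(x)=x$, and $x_0=1$. Whatever the
noise, $F(x_K)\ge(1-\alpha)^K\ge c$. Assume from now on that
$\alpha\ge4/K$. In the expansion
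\begin{equation}\label{eq:expansion}
x_K=(1-\alpha)^Kx_0+\textstyle\sum_{k<K}\alpha(1-\alpha)^{K-1-k}y_k,
\end{equation}
the indices $k\ge K/2$ have total weight at least $1/2$ and satisfy
$k\ge1/\theta$. For a large universal constant $C_0$, set
\[
\zeta=C_0\log K,\qquad
\omega=\bigl(\alpha\theta/(40\sqrt\zeta)\bigr)^{2/5}\le\theta^{4/5}/4.
\]
Since $\alpha\theta\ge K^{-2}$, it suffices to prove
$\E F(x_K)\ge c\sqrt{\omega/\zeta}$.

\emph{Case $\omega<4\theta$.}
Take $X=[-1,1]$, $f(x)=\sqrt\theta\,x$, $x_0=-1$, and standard Gaussian
noise. For $k\ge1/\theta$, the momentum $m_{k+1}$ is Gaussian with mean
$\sqrt\theta$ and variance at least $\theta/4$. Hence $y_k=1$ with
probability at least $c$, and \eqref{eq:expansion} gives
$\E F(x_K)\ge c\sqrt\theta\ge c\sqrt\omega/2$.

\emph{Case $\omega\ge4\theta$.}
We couple one noisy direction to many oscillating modes, which store the
energy supplied by the noise. Put $a=1-\alpha$, $b=1-\theta$,
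$\rho=\sqrt{ab}$, and, for $j=1,\ldots,K$,
\[
\omega_j=\omega(1+j/K),\qquad
\kappa_j=a+b-2\rho\cos\omega_j
=(\sqrt a-\sqrt b)^2+2\rho(1-\cos\omega_j)\in[0,5\omega^2].
\]
Let $G=\theta\sqrt{\zeta/\omega}$, $Q=\omega/\theta$, and
$e=K^{-1/2}(1,\ldots,1)$. Define
\[
X=\{(u,z)\in\R^K\times\R:\ |\langle e,u\rangle|\le1,\
\tfrac12\|u\|_2^2\le z\le Q\},\quad
f(u,z)=Gz+\frac G{2\alpha\theta}\sum_j\kappa_ju_j^2.
\]
Start at the minimizer $x_0=0$, and use the noise $(\xi e,0)$ with
$\xi\sim\mathcal N(0,1)$. We may take $\sigma_X=1$ and
$C_X=8Q\cdot5\omega^2G/(\alpha\theta)=1$.

The momentum has the form $m_{k+1}=(-Gw_k,G)$. If
\begin{equation}\label{eq:linearregime}
|\langle e,w_k\rangle|\le1,\qquad\|w_k\|_2^2\le2Q,
\end{equation}
then $y_k=(w_k,\frac12\|w_k\|_2^2)$. Until \eqref{eq:linearregime} fails,
the method therefore follows the linear system
\[
w_{k,j}=bw_{k-1,j}-\frac{\kappa_j}\alpha u_{k,j}
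-\sqrt{\frac\omega{\zeta K}}\,\xi_k,\qquad
u_{k+1}=au_k+\alpha w_k,
\]
with $w_{-1}=u_0=0$. We now analyze this system. Its solution is
$w_{k,j}=-\sqrt{\omega/(\zeta K)}\sum_{t=0}^kr_j(t)\xi_{k-t}$, where
$r_j(0)=1$, $r_j(1)=b-\kappa_j$, and
$r_j(t+1)=2\rho\cos(\omega_j)r_j(t)-\rho^2r_j(t-1)$. Thus
\[
r_j(t)=\rho^t(\cos t\omega_j+s_j\sin t\omega_j),\qquad
s_j=\frac{\cos\omega_j-a/\rho}{\sin\omega_j},\qquad
|s_j|\le4\omega+\frac{2\theta}\omega\le\frac32,
\]
because $1\le a/\rho\le1+\theta$ and $\sin\omega_j\ge\omega/2$.

Summing a geometric series gives
$|K^{-1}\sum_j\cos t\omega_j|\le\min\{1,\pi/(t\omega)\}$ for $t\le K$.
Since $\sum_t\rho^{2t}\le1/\theta$ and $\omega^3\le\theta\le\omega$,
for $k<K$ we get
\[
\E\langle e,w_k\rangle^2
\le\frac{C\omega}\zeta
\Bigl(\frac1\omega+\frac{\omega^2}\theta+\frac\theta{\omega^2}\Bigr)
\le\frac C\zeta,\qquad
\E\|w_k\|_2^2=\frac\omega{\zeta K}\sum_j\sum_{t\le k}r_j(t)^2
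\le\frac{CQ}\zeta.
\]
In the other direction, $\rho^{2t}\ge c$ for $t\le1/\theta$, because
$\rho\ge1-\theta$ and $\theta\le1/16$. For every phase $\varphi$,
\[
\sum_{0\le t\le1/\theta}\cos^2(t\omega_j-\varphi)
\ge\frac1{2\theta}-\frac1{2\sin\omega_j}\ge\frac1{4\theta}.
\]
Hence $\E\|w_k\|_2^2\ge cQ/\zeta$ for $k\ge1/\theta$.

Each $w_k$ is a centered Gaussian vector, so \eqref{eq:linearregime}
fails at step $k$ with probability at most $Ce^{-c\zeta}$. For large
$C_0$, the event $\Omega$ that it holds for all $k<K$ has probability at
least $1-1/K$. Cauchy--Schwarz and
$\E\|w_k\|_2^4\le3(\E\|w_k\|_2^2)^2$ give
$\E[\|w_k\|_2^2\mathbf1_\Omega]\ge\frac12\E\|w_k\|_2^2$.
On $\Omega$ the method coincides with the linear system. Since
$F(u,z)\ge Gz\ge0$ on $X$, \eqref{eq:expansion} yields
$\E F(x_K)\ge cGQ/\zeta=c\sqrt{\omega/\zeta}$.
\end{proof}

\section{Adam-style preconditioning}\label{sec:adam}
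Noise that is usually zero need not smooth $h$. On $\cH$ we can dispense
with Assumption~\ref{ass:4} by recording past noise in a preconditioner.

\subsection{Algorithm}
Let $g_k$ be the mean of $B$ fresh sampled gradients at $x_k$.
Initialize $x_0=z_0=0$, evaluate $g_0$, and choose an arbitrarily small
$V_0\succ0$ in $\V$. With $P_k=V_k^{1/2}/R$, the updates for $k\ge1$ are
\begin{subequations}\label{eq:adam}
\begin{align}
y_k&=\argmin_{y\in\cH}\bigl\{k\langle g_{k-1},y\rangle
+\tfrac12\|y-z_{k-1}\|_{P_{k-1}}^2\bigr\},\label{eq:adam-y}\\
x_k&=x_{k-1}+\tfrac2{k+1}(y_k-x_{k-1}),\label{eq:adam-x}\\
V_k&=V_{k-1}+\Delta_k\Delta_k^\top,\qquad\Delta_k=k(g_k-g_{k-1}),\\
z_k&=\argmin_{z\in\cH}\bigl\{k\langle g_k,z\rangle
+\tfrac12\|z-z_{k-1}\|_{P_{k-1}}^2
+\tfrac12\|z-y_k\|_{P_k-P_{k-1}}^2\bigr\}.\label{eq:adam-z}
\end{align}
\end{subequations}
On the box, $P_k$ is diagonal and both minimizations are coordinatewise
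clippings. The method combines optimistic AdaGrad
\citep{adagrad,mohri,ene} with anytime averaging
\citep{cutkosky,joulani}, and Lemma~\ref{lem:regret} is the standard
estimate for such a combination. The additional step is
Lemma~\ref{lem:noise}, which controls noise that moves along the path.

\subsection{Convergence analysis}
Let $A_k=k(k+1)/2$. We use operator monotonicity of the square root, and
concavity of its trace in the form
\begin{equation}\label{eq:concave}
\Tr U^{1/2}\le\tfrac12\Tr V^{1/2}+\tfrac12\Tr(V^{-1/2}U),
\qquad U\succeq0,\quad V\succ0.
\end{equation}
Equivalently, $\Tr(V^{-1/2}(V-U))\le2(\Tr V^{1/2}-\Tr U^{1/2})$.

\begin{lemma}[Preconditioned energy bound]\label{lem:regret}
If $f$ is convex and Assumptions~\ref{ass:1}--\ref{ass:2} hold, then
\[
A_T\E F(x_T)\le\E\Bigl[2R\Tr V_T^{1/2}
-\sum_{k=1}^TA_{k-1}D_f(x_{k-1},x_k)\Bigr].
\]
\end{lemma}
\begin{proof}
Optimality in \eqref{eq:adam-y} and \eqref{eq:adam-z} gives
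\begin{align*}
2k\langle g_{k-1},y_k-z_k\rangle
&\le\|z_k-z_{k-1}\|_{P_{k-1}}^2-\|z_k-y_k\|_{P_{k-1}}^2,\\
2k\langle g_k,z_k-x^\star\rangle
&\le\|x^\star-z_{k-1}\|_{P_{k-1}}^2-\|x^\star-z_k\|_{P_k}^2
+\|x^\star-y_k\|_{P_k-P_{k-1}}^2\\
&\quad-\|z_k-z_{k-1}\|_{P_{k-1}}^2-\|z_k-y_k\|_{P_k-P_{k-1}}^2.
\end{align*}
Add these to
$2\langle\Delta_k,y_k-z_k\rangle\le\|\Delta_k\|_{P_k^{-1}}^2
+\|z_k-y_k\|_{P_k}^2$. For $P\succeq0$ and $y\in\cH$ we have
$\|x^\star-y\|_P^2\le R^2\Tr P$, and \eqref{eq:concave} gives
$\|\Delta_k\|_{P_k^{-1}}^2\le2R^2\Tr(P_k-P_{k-1})$. Summing over $k$
yields
\[
\textstyle\sum_{k=1}^Tk\langle g_k,y_k-x^\star\rangle
\le\frac32R^2\Tr P_T\le2R\Tr V_T^{1/2}.
\]
By \eqref{eq:adam-x}, $A_{k-1}(x_k-x_{k-1})=k(y_k-x_k)$. Convexity then
gives
\[
A_kF(x_k)-A_{k-1}F(x_{k-1})
\le k\langle\nabla_k,y_k-x^\star\rangle-A_{k-1}D_f(x_{k-1},x_k).
\]
Both $x_k$ and $y_k$ are fixed before $g_k$ is drawn, so $\nabla_k$ can
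be replaced by $g_k$ in expectation. Summation proves the claim.
\end{proof}

\begin{lemma}[Noise along the path]\label{lem:noise}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:3} hold. Let
$M=1+L_\delta R/\sigma$ and
$U_k=(k+1)^2(g_k-\nabla_k)(g_k-\nabla_k)^\top$. For $T\ge1$,
\[
\E\Tr\Bigl(\sum_{k=0}^TU_k\Bigr)^{1/2}
\le\frac{15}2\,\sigma(T+1)^{3/2}\sqrt{\frac{\min\{T,M\}}B}.
\]
\end{lemma}
\begin{proof}
First we pass to conditional covariances. For $\iota>0$, the matrix
$S_k=\iota I+\sum_{j\le k}\E_jU_j$ is known before $g_k$ is drawn.
By \eqref{eq:concave} and $S_T^{-1/2}\preceq S_k^{-1/2}$,
\[
\E\Tr\Bigl(\sum_kU_k\Bigr)^{1/2}
\le\tfrac12\E\Tr S_T^{1/2}
+\tfrac12\E\sum_k\Tr\bigl(S_k^{-1/2}\E_kU_k\bigr)
\le\tfrac32\E\Tr S_T^{1/2}.
\]
The second inequality is the equivalent form of \eqref{eq:concave},
summed over $k$. Now let $\iota\to0$ and freeze the path
$x_0,\ldots,x_T$. With a single independent sample $\xi$, define
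$Y_k=(k+1)Z(x_k,\xi)$ and the block row $Y=[Y_0,\ldots,Y_T]$. Then
$\Tr S_T^{1/2}=\nn Y/\sqrt B$, so it remains to show that
\begin{equation}\label{eq:path}
\nn Y\le5\sigma(T+1)^{3/2}\sqrt{\min\{T,M\}}.
\end{equation}

We have $\nn{Y_k}\le(T+1)\sigma$. The triangle inequality gives
$\nn Y\le(T+1)^2\sigma$, which proves \eqref{eq:path} when $M>T$.
Suppose that $M\le T$. Since $\|x_k-x_{k-1}\|_\infty\le2R/(k+1)$,
\[
\nn{Y_k-Y_{k-1}}\le\sigma+kL_\delta\|x_k-x_{k-1}\|_\infty\le2\sigma M.
\]
Let $n=\lceil(T+1)/M\rceil$, and split $\{0,\ldots,T\}$ into at most
$2(T+1)/n$ intervals of length at most $n$. On each interval, write $Y_k$
as its first value plus the subsequent increments. This expresses $Y$ as
a sum of block rows. Each of them repeats one first value or one
increment $W$ at most $n$ times and is zero elsewhere, so its norm is at
most $\sqrt n\,\nn W$. Therefore
\[
\nn Y\le\sqrt n\Bigl(\frac{2(T+1)^2\sigma}n+2T\sigma M\Bigr)
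\le(2+2\sqrt2)\,\sigma(T+1)^{3/2}\sqrt M.\qedhere
\]
\end{proof}

\begin{theorem}[Rate under second moments]\label{thm:adam}
Under \eqref{eq:smooth} and Assumptions~\ref{ass:1}--\ref{ass:3}, the
method \eqref{eq:adam} satisfies, for every $T\ge1$,
\[
\E F(x_T)\le\min\Bigl\{\frac{8LR^2}T,\frac{18\Lambda R^2}{T^2}\Bigr\}
+85\,\sigma R\sqrt{\frac{\min\{T,1+L_\delta R/\sigma\}}{BT}}
+\frac{4R\Tr V_0^{1/2}}{T^2}.
\]
\end{theorem}
\begin{proof}
The quantity $\Tr V_T^{1/2}$ is the nuclear norm of
$[V_0^{1/2},\Delta_1,\ldots,\Delta_T]$. Splitting each $\Delta_k$ into an
exact gradient difference and two noise terms gives
$\Tr V_T^{1/2}\le\Tr V_0^{1/2}+\mathbb I_1+\mathbb I_2$, where
\[
\mathbb I_1=\Tr\Bigl(\sum_{k=1}^Tk^2(\nabla_k-\nabla_{k-1})
(\nabla_k-\nabla_{k-1})^\top\Bigr)^{1/2},\qquad
\mathbb I_2=2\Tr\Bigl(\sum_{k=0}^TU_k\Bigr)^{1/2}.
\]
The first condition in \eqref{eq:smooth} gives
$\mathbb I_1\le\sum_kk\|\nabla_k-\nabla_{k-1}\|_1\le2LRT$.
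If $\Lambda<\infty$, then \eqref{eq:concave} with $V^{1/2}=8R\Gamma$
also gives
\[
2R\,\mathbb I_1\le8\Lambda R^2
+\frac18\sum_{k=1}^Tk^2\|\nabla_k-\nabla_{k-1}\|_{\Gamma^{-1}}^2
\le9\Lambda R^2+\sum_{k=2}^TA_{k-1}D_f(x_{k-1},x_k).
\]
Here we used the cocoercivity bound
$\|\nabla_k-\nabla_{k-1}\|_{\Gamma^{-1}}^2\le2D_f(x_{k-1},x_k)
\le\Lambda R^2$, and $k^2/4\le A_{k-1}$ for $k\ge2$.
Substitute either bound on $\mathbb I_1$ into Lemma~\ref{lem:regret},
bound $\E\,\mathbb I_2$ by Lemma~\ref{lem:noise}, and divide by $A_T$.
\end{proof}

The method does not use $L$, $\Lambda$, $\sigma$, or $L_\delta$.
With $B=1$, it attains the worst-case order of the diagonal bound in
\citep{ycf} with one gradient evaluation per iteration.

\section{Optimality against variance reduction}\label{sec:lower}
A method of cost $K$ may be randomized and makes $K$ evaluations of
$(f(x,\xi),\nabla f(x,\xi))$. Each evaluation uses an adaptively chosen
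$x\in\cH$, together with a fresh sample or any sample drawn earlier.
The output lies in $\cH$. Let $\mathsf K(\eps)$ be the least $K$ such
that, in every dimension, some method of cost $K$ has expected gap at
most $\eps$ on all problems satisfying \eqref{eq:smooth} and
Assumptions~\ref{ass:1}--\ref{ass:3}.

\subsection{A smooth chain}
We use a shifted maximum with hidden random directions, as in
\citep{guzman,diakonikolas}, and take independent copies as in finite-sum
lower bounds \citep{woodworth}. Smoothing a maximum in the $\ell_\infty$
norm costs a logarithm in \citep{guzman}. The following asymmetric
smoothing avoids this loss.

Fix $n\ge1$ and $\eta=1/(4n)$. Let $\psi(s)=\eta e^{s/\eta}$ for $s\le0$
and $\psi(s)=\eta+s$ for $s\ge0$. For $t\in\R^n$, define $\phi=\phi_1$ by
\begin{equation}\label{eq:chain}
\phi_n=t_n-2n\eta+\eta,\qquad
\phi_j=\phi_{j+1}+\psi(t_j-2j\eta-\phi_{j+1})\quad(j<n).
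\end{equation}

\begin{lemma}[Chain properties]\label{lem:chain}
The function $\phi$ has the following properties.
\begin{enumerate}
\item[(a)] It is convex, its gradient is a probability vector, and
$\|\nabla\phi(t)-\nabla\phi(t')\|_1\le32(n-1)\|t-t'\|_\infty$.
\item[(b)] On the open set where $|t_i|<\eta/2$ for all $i\ge j$, we have
$\phi_j=t_j-2j\eta+\eta$. There $\phi$ depends only on $t_1,\ldots,t_j$.
\item[(c)] If $|t_n|<\eta/2$, then
$\phi(t)\ge\min_{[-1,1]^n}\phi+1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $(a,b)\mapsto b+\psi(a-b)$ is convex and nondecreasing in both
variables, so every $\phi_j$ is convex. Let $e_j$ be the $j$th coordinate
vector and $\pi_j=\psi'(t_j-2j\eta-\phi_{j+1})\in(0,1]$. Then
\[
\nabla\phi_j=\pi_je_j+(1-\pi_j)\nabla\phi_{j+1},
\]
so every $\nabla\phi_j$ is a probability vector. Move $t$ along a line
at unit $\ell_\infty$ speed, with parameter $s$. Then $\log\pi_j$ is
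$(2/\eta)$-Lipschitz in $s$, and for almost every $s$,
\[
\Bigl\|\frac d{ds}\nabla\phi_j\Bigr\|_1
\le\pi_j\frac4\eta
+(1-\pi_j)\Bigl\|\frac d{ds}\nabla\phi_{j+1}\Bigr\|_1.
\]
Backward induction bounds the left side by $4/\eta=16n$. This proves (a)
for $n\ge2$, and $\phi$ is affine for $n=1$.

Part (b) also follows by backward induction, since the argument of
$\psi$ at level $i\ge j$ is $t_i-t_{i+1}+\eta>0$. For (c), we have
$\phi\ge\phi_n\ge-1/2$. By (a) and (b), the minimum over the cube is
$\phi(-\mathbf1)=\phi(0)-1=-\eta-1$.
\end{proof}

\subsection{The minimax complexity}

\begin{theorem}[Dimension-free complexity]\label{thm:main}
On the box and on the spectral-norm ball, for every $\eps>0$ and with $N$
as in \eqref{eq:complexity},
\[
\mathsf K(\eps)=\Theta\Bigl(N+\frac{\sigma^2R^2}{\eps^2}
\min\Bigl\{N,1+\frac{L_\delta R}\sigma\Bigr\}\Bigr),
\]
with universal constants. The upper bound is attained by
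\eqref{eq:adam}, which evaluates each sample once. The lower bound holds
for finite sums of convex functions that each satisfy the first condition
in \eqref{eq:smooth}, even if the method chooses which summand to query.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Let $M=1+L_\delta R/\sigma$. Apply Theorem~\ref{thm:adam} with
\[
T=\lceil24N\rceil,\qquad
B=\bigl\lceil255^2\sigma^2R^2\min\{T,M\}/(\eps^2T)\bigr\rceil,
\]
and with $V_0$ small. Each of the three terms is at most $\eps/3$, and
the cost $(T+1)B$ has the stated order.

\emph{Hard instances.}
Consider the box. For positive integers $p,n,q$, split $d=pnq$
coordinates into blocks $x^{(a,j)}\in\R^q$, with $a\le p$ and $j\le n$.
Draw independent uniform vectors $u_{a,j}\in\{-1,1\}^q$. For $\lambda>0$,
define
\[
t_{a,j}(x)=\frac2{Rq}\langle u_{a,j},x^{(a,j)}\rangle,\qquad
f(x,a)=\lambda\phi\bigl(t_{a,1}(x),\ldots,t_{a,n}(x)\bigr),
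\]
and let $\xi$ be uniform on $\{1,\ldots,p\}$. Put
$L_0=128(n-1)\lambda/R^2$. Lemma~\ref{lem:chain}(a) gives
\[
\|\nabla f(x,a)\|_1=2\lambda/R,\qquad
\|\nabla f(x,a)-\nabla f(y,a)\|_1\le L_0\|x-y\|_\infty.
\]
It also gives $D_\phi(t',t)\le16(n-1)\|t'-t\|_2^2$. Cauchy--Schwarz in
each block then yields $D_f(y,x)\le\frac{L_0}{2pq}\|y-x\|_2^2$, and the
matrix $\frac{L_0}{pq}I$ has trace $nL_0\le256(n-1)^2\lambda/R^2$.

Each coordinate of a sampled gradient, or of a same-sample gradient
difference, is a fixed number times an indicator $\mathbf1\{\xi=a\}$.
This indicator has standard deviation $\sqrt{p-1}/p$. Summing over all
coordinates gives
\[
\nn{Z(x,\xi)}=2\lambda\sqrt{p-1}/R,\qquad
\nn{Z(x,\xi)-Z(y,\xi)}\le L_0\sqrt{p-1}\,\|x-y\|_\infty.
\]
The instance is therefore admissible for
\begin{equation}\label{eq:pn}
p=1+\Bigl\lfloor\frac{\sigma^2R^2}{4\lambda^2}\Bigr\rfloor,\qquad
n=1+\Bigl\lfloor\min\Bigl\{\frac{LR^2}{128\lambda},
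\sqrt{\frac{\Lambda R^2}{256\lambda}},
\frac{L_\delta R}{64\sigma}\Bigr\}\Bigr\rfloor.
\end{equation}
It is also admissible for $p=1$, with the last entry of the minimum
removed.

\emph{Progress per evaluation.}
Fix a method of cost $K\le pn/2$ and condition on its random choices.
Consider an auxiliary run in which, for $j\le n$, the $j$th query to
summand $a$ reveals $u_{a,j}$. That query is answered with $\phi_j$
replaced by $t_j-2j\eta+\eta$ in \eqref{eq:chain}. Later queries to this
summand are answered exactly. All answers depend only on revealed
vectors, so the other vectors remain independent and uniform given the
history.

For each query or final output $x$, and each $u_{a,j}$ not revealed when
$x$ is chosen, Hoeffding's inequality gives
$\Pr(|t_{a,j}(x)|\ge\eta/2)\le2e^{-q\eta^2/8}$. Choose $q$ so large
that, with probability at least $1/2$, none of these at most $(K+1)pn$
events occurs. In that case Lemma~\ref{lem:chain}(b) shows, by induction
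on the queries, that the auxiliary and true runs coincide.

At least $p/2$ summands receive fewer than $n$ queries.
By Lemma~\ref{lem:chain}(c), each has gap at least $\lambda/2$ at the
output. The summands use disjoint coordinates and can be minimized
simultaneously. Hence the expected gap is at least $\lambda/8$, and the
same holds for some fixed choice of the vectors $u_{a,j}$.

Taking $\lambda=16\eps$ gives $\mathsf K(\eps)>pn/2$. The choice
\eqref{eq:pn} yields
$\mathsf K(\eps)\ge c(\sigma R/\eps)^2\min\{N,M\}$, and the choice $p=1$
yields $\mathsf K(\eps)\ge cN$.

For the spectral-norm ball, apply the same functions to the diagonal of
$x$. Extracting the diagonal increases neither the spectral nor the
Frobenius norm, and all gradients are diagonal. The constants and the
argument are unchanged.
\end{proof}

\begin{remark}[The recursive estimate on the box]
The $O(K^{-1/2})$ Euclidean error of the STORM estimate does not carry
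over to a dimension-free $\ell_1$ bound. Take $n=K$, $R=2$, variables
$x=(s,t)\in\R\times\R^K$, and the noise
$Z(x,\xi)=\xi\,(1,\nabla\phi(t)/K)$ with $\xi\sim\mathcal N(0,1)$.
Then $\sigma\le2$ and $L_\delta\le32$. Let $x_k$ have $s=0$ and
$t_j=-(k-j)_+/K$, so that successive points are at distance $1/K$.
At $x_k$ we have $\partial_j\phi=0$ for $j>k$. Also
$\pi_j\le e^{-2(k-j)-1}$ for $j<k$, so $\partial_k\phi\ge1/2$.

With a constant memory weight $\rho\in[0,1]$, the STORM error satisfies
$E_1=Z(x_1,\xi_1)$ and
$E_k=\rho E_{k-1}+Z(x_k,\xi_k)-\rho Z(x_{k-1},\xi_k)$.
The $s$ coordinate of $E_K$ has variance at least $(1-\rho)/2$.
Its $t_k$ coordinate contains $\xi_k$ with coefficient at least
$\rho^{K-k}/(2K)$. All coordinates are Gaussian, so for every $\rho$,
\[
\E\|E_K\|_1\ge c\Bigl(\sqrt{1-\rho}+\frac1K\sum_{j<K}\rho^j\Bigr)
\ge cK^{-1/3}.
\]
Theorems~\ref{thm:lion} and~\ref{thm:adam} avoid this obstacle because
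neither requires an accurate gradient estimate.
\end{remark}

\section{Conclusion}
On the box and the spectral-norm ball, the ratio $L_\delta R/\sigma$
determines whether the deterministic and statistical costs add or
multiply. Adam-style preconditioning attains the resulting complexity
with independent samples, and reusing samples cannot improve it.
For self-smoothing noise, a second momentum coefficient already gives
the order $K^{-1/2}$ on every compact convex set.

Three questions remain open. We do not know whether a comparably simple
method achieves this order on arbitrary sets without
Assumption~\ref{ass:4}. For one momentum coefficient, there is a gap
between our lower bound $\widetilde\Omega(K^{-2/5})$ and the known upper
bound $O(K^{-1/3})$. Finally, the hard instances in
Theorem~\ref{thm:main} have dimension polynomial in $p$ and $n$, and the
complexity in smaller dimensions is not determined here.

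\begin{thebibliography}{99}
\small
\bibitem{ycf} Y.~Yu, L.~Chen, M.~Feng. Variance-reduced stochastic Hessian-driven Nesterov acceleration with Adam-style preconditioning. arXiv:2611.11277, 2026.
\bibitem{lan2012} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.} 133, 2012.
\bibitem{adam} D.~P.~Kingma, J.~Ba. Adam: A method for stochastic optimization. ICLR, 2015.
\bibitem{lion} X.~Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.
\bibitem{xieli} S.~Xie, Z.~Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.
\bibitem{lionlyap} L.~Chen, B.~Liu, K.~Liang, Q.~Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. ICLR, 2024.
\bibitem{muon} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online note, 2024.
\bibitem{pethick} T.~Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.
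\bibitem{sfyraki} M.-E.~Sfyraki, J.-K.~Wang. Lions and Muons: Optimization via stochastic Frank--Wolfe. Preprint, 2025.
\bibitem{storm} A.~Cutkosky, F.~Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
\bibitem{visor} L.~Jiang, A.~Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
\bibitem{adagrad} J.~Duchi, E.~Hazan, Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR} 12, 2011.
\bibitem{shampoo} V.~Gupta, T.~Koren, Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
\bibitem{deng} Q.~Deng, Y.~Cheng, G.~Lan. Optimal adaptive and accelerated stochastic gradient descent. arXiv:1810.00553, 2018.
\bibitem{joulani} P.~Joulani, A.~Raj, A.~Gy\"orgy, C.~Szepesv\'ari. A simpler approach to accelerated optimization: Iterative averaging meets optimism. ICML, 2020.
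\bibitem{kovalevada} D.~Kovalev. SGD with adaptive preconditioning: Unified analysis and momentum acceleration. arXiv:2506.23803, 2025.
\bibitem{xie} S.~Xie et al. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. Preprint, 2025.
\bibitem{hazanluo} E.~Hazan, H.~Luo. Variance-reduced and projection-free stochastic optimization. ICML, 2016.
\bibitem{mokhtari} A.~Mokhtari, H.~Hassani, A.~Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. \emph{JMLR} 21, 2020.
\bibitem{kovalevtr} D.~Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. Preprint, 2025.
\bibitem{yurtsever} A.~Yurtsever, S.~Sra, V.~Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. ICML, 2019.
\bibitem{zhang} M.~Zhang, Z.~Shen, A.~Mokhtari, H.~Hassani, A.~Karbasi. One sample stochastic Frank--Wolfe. AISTATS, 2020.
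\bibitem{lanzhou} G.~Lan, Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{mars} H.~Yuan, Y.~Liu, S.~Wu, X.~Zhou, Q.~Gu. MARS: Unleashing the power of variance reduction for training large models. ICML, 2025.
\bibitem{jaggi} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. ICML, 2013.
\bibitem{shevtsova} I.~Shevtsova. On the absolute constants in the Berry--Esseen type inequalities for identically distributed summands. arXiv:1111.6554, 2011.
\bibitem{kalai} A.~Kalai, S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.} 71, 2005.
\bibitem{abernethy} J.~Abernethy, C.~Lee, A.~Sinha, A.~Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem{mohri} M.~Mohri, S.~Yang. Accelerating online convex optimization via adaptive prediction. AISTATS, 2016.
\bibitem{ene} A.~Ene, H.~L.~Nguyen. Adaptive and universal algorithms for variational inequalities with optimal convergence. AAAI, 2022.
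\bibitem{cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
\bibitem{guzman} C.~Guzm\'an, A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{diakonikolas} J.~Diakonikolas, C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{JMLR} 21, 2020.
\bibitem{woodworth} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\end{thebibliography}

\end{document}
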